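# Sharp data complexity for operator learning in controlled ordinary differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier neural operators (FNOs) of algebraic size approximate the solution operator of a controlled ordinary differential equation (CODE) $\dot y=f(t,y,u)$ uniformly over controls and initial values. We ask how many trajectories are needed to *find* such a surrogate when $f$ is unknown, and in how many successive rounds they must be generated. Let $f$ range over a ball in $W^{s,\infty}$, the controls over a ball in $H^l$ and the initial values over a box, with $s,l\ge2$ and $n_y\geq 2$ states. We prove that the least uniform error attainable from $n$ trajectories in a fixed number $R$ of rounds is of exact order
$$(\log n)^{-(l+s-1)s^R}.$$
Thus every bounded number of rounds requires exponentially many trajectories, for every architecture and even with randomization. Our bounds are uniform in $R$. They show that $\log_s(\log n/\log\log n)+O(1)$ rounds are necessary and sufficient for an algebraic rate. This many rounds already give the optimal deterministic rate $n^{-s/(d-1)}$, where $d=1+n_y+n_u$. We also determine how far the training inputs must extend beyond the admissible set for a single round to suffice.

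**Keywords:** operator learning · ordinary differential equations · data complexity · adaptive experimental design

## 1 Introduction

Neural operators serve as fast surrogates for simulations that have to be evaluated many times. Two resources decide whether this is feasible: the size of the network and the amount of training data. For general Lipschitz or $C^k$ operators both grow exponentially in a power of $1/\varepsilon$, where $\varepsilon$ is the accuracy [2, 3].

Zenner, Rupp and Schuster [1] recently bounded the first resource for CODEs. Under a smallness condition on $f$, an FNO of size $\varepsilon^{-1-d/(2(s-1))}$, up to logarithms, approximates the solution operator uniformly. Their network is built from $f$ itself. In the application they propose, it is instead learned from a data set obtained by running a simulation for various controls and initial values. This raises the question whether a data set of algebraic size determines the solution operator to the same uniform accuracy.

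A trajectory reveals $f$ along a curve, and $f$ depends on only $d$ variables, so one might expect a positive answer. However, the data must visit the reachable set, and the controls that lead to its boundary depend on the unknown $f$. We show that the answer is negative for every data set whose inputs are chosen in advance. It stays negative if the inputs may be revised a bounded number of times, and it becomes positive with about $\log_s\log(1/\varepsilon)$ revisions.

The article has the following parts.

- Section 2 fixes the class of CODEs and collects stability estimates.
- Section 3 defines methods that generate data in rounds. It gives two constructions of inputs and combines them into an algorithm.
- Section 4 states the main result, with matching upper and lower bounds.
- Section 5 applies it to FNO surrogates and treats training on an enlarged input set.

### 1.1 Related works

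Kovachki, Lanthaler and Mhaskar [3] proved a curse of data complexity for Lipschitz and $C^k$ operators. They also obtained algebraic mean-square rates for operators that FNOs approximate efficiently. Grohs, Lanthaler and Trautner [4] showed that no algebraic rate is possible on such approximation classes in the uniform norm. This is the result closest to our case $R=1$. Their classes are defined by network approximability, so it gives no lower bound for solution operators of differential equations. Sample complexity bounds for FNOs on classes of solution operators are derived in [5], and chosen inputs are compared with random ones for linear operators in [6]. The survey [7] asks for practically relevant operator classes with algebraic minimax rates.

The recovery of uncontrolled ODEs from solutions is studied in [8]. For a single initial value problem with point evaluations of $f$, adaption is known to improve the algebraic exponent [9]. For control systems with finitely many unknown coefficients, Mania, Jordan and Recht [10] analyze active exploration. Musavi et al. [11] show that non-active exploration suffices for analytic features and can fail for others.

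In reinforcement learning, passive data can be exponentially less useful than active data [12, 13], and lower bounds on the number of batches are known [14, 15]. In particular, [15] proves a doubly logarithmic lower bound in the feature dimension. These results let the horizon, the number of states or the dimension grow. Here the horizon, the dimension and the smoothness bound are fixed, and only the accuracy varies. We are not aware of earlier bounds on the number of rounds in this setting.

Several of our tools are classical. The lower bound is a smooth version of the combination lock of reinforcement learning, with one lock per round, cf. [12, 14]. Exploration by planning in a learned model goes back at least to [16]. Lemma 3.2 is a sampling inequality in the spirit of [17]. The counting in Lemma 3.5 is the chaining argument of Kolmogorov and Tikhomirov [18], applied along a curve.

### 1.2 Our results and contributions

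Theorem 4.1 determines the minimax error as a function of both $n$ and $R$, without a smallness condition. The upper bound rests on three facts.

1. There are $e^{O(m)}$ inputs, independent of $f$, whose trajectories come within $O(m^{-(l+s-1)})$ of every reachable point. A net of the control set of the same size only guarantees $O(m^{-l})$.
2. Each further round raises the error to the power $s$.
3. For a known field, $O(\rho^{-(d-1)})$ trajectories resolve the reachable set at scale $\rho$, in a time-averaged sense.

The lower bounds show that none of these three exponents can be improved.

### 1.3 Notation

- $|\cdot|$ is the Euclidean norm, $\#V$ is the cardinality of $V$, and $\mathbf e_i$ is the $i$-th unit vector of $\mathbb R^{n_y}$.
- We write $J=[0,1]$, $q=n_y+n_u$, $d=1+q$ and $\kappa=l+s-1$.
- $\|f\|_{W^{s,\infty}}=\max_{|\alpha|\le s}\|D^\alpha f\|_{L^\infty}$. We use the representative whose derivatives of order less than $s$ are Lipschitz.
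- Positive constants $c,C$ may change from line to line. All constants depend only on $n_y,n_u,s,l,A,E,Y^0$ from Assumption 2.1.

The proofs are given in the appendices.

## 2 Controlled ordinary differential equations with unknown right-hand side

We consider
$$\dot y(t)=f(t,y(t),u(t)),\quad t\in J,\qquad y(0)=y^0,\tag{2.1}$$
with $y(t)\in\mathbb R^{n_y}$ and $u(t)\in\mathbb R^{n_u}$. The regularity of $f$ and $u$ is that of [1]. For convenience we impose the bound on $f$ on all of $\mathbb R^d$.

**Assumption 2.1.** Let $n_y,n_u\ge1$ and $s,l\ge2$ be integers and let $A,E>0$. The set $Y^0\subset\mathbb R^{n_y}$ is compact and convex with non-empty interior, and
$$\mathcal U=\{u:\|u\|_{H^l(J;\mathbb R^{n_u})}\le A\},\qquad \mathcal F=\{f:\|f\|_{W^{s,\infty}(\mathbb R^d;\mathbb R^{n_y})}\le E\}.$$

An *input* is a pair $v=(y^0,u)$ with continuous $u$, and $\|v\|_\infty=|y^0|+\sup_J|u|$. It is *admissible* if it belongs to $\mathcal V=Y^0\times\mathcal U$. For $f\in\mathcal F$, equation (2.1) has a unique solution $S_f(v)=y_f(\cdot\,;v)$. We set
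$$x_f(t;v)=(y_f(t;v),u(t))\in\mathbb R^q,\qquad \|S\|=\sup_{v\in\mathcal V}\|S(v)\|_{C(J;\mathbb R^{n_y})}.$$

A vector $\xi=(\xi_y,\xi_u)\in\mathbb R^q$ is identified with the input that has initial value $\xi_y$ and constant control $\xi_u$. Since $\mathcal F$ is translation invariant, we may translate $Y^0$ freely. Except in Appendix C.3 we assume $0\in\operatorname{int}Y^0$. Then there is $\theta\in(0,1]$ such that $\xi\in\mathcal V$ for $|\xi|\le\theta$. Convexity gives
$$(1-\lambda)v+\xi\in\mathcal V\qquad\text{for }v\in\mathcal V,\ \lambda\in[0,1],\ |\xi|\le\theta\lambda.\tag{2.2}$$

**Lemma 2.2 (Stability).** Let $f,g\in\mathcal F$, $t\in J$, and let $v,v'$ be inputs.

1. If $v\in\mathcal V$, then $x_f(\cdot\,;v)$ is bounded by $C$ and $C$-Lipschitz.
2. $|x_f(t;v)-x_f(t;v')|\le C\|v-v'\|_\infty$.
3. $|x_f(t;v)-x_g(t;v)|\le C\int_0^1|(f-g)(t',x_f(t';v))|\,dt'$.
4. The map $G(\xi)=x_f(t;v+\xi)$ is a bijection of $\mathbb R^q$. Its inverse is $C$-Lipschitz, and its derivatives of orders $1,\dots,s$ are bounded by $C$.
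5. If $v\in\mathcal V$, then the first two derivatives of $\lambda\mapsto x_f(t;(1-\lambda)v)$ are bounded by $C$.

## 3 Data generation for CODE

### 3.1 Definition

A *run* is an evaluation of $S_f$ at an admissible input. It returns the whole trajectory exactly.

**Definition 3.1 (Method with $R$ rounds).** In each round $r=1,\dots,R$, a deterministic method selects a finite subset of $\mathcal V$ and performs the corresponding runs. The subset is an arbitrary function of the trajectories returned in earlier rounds. The total number of runs is at most $n$, whatever is returned. Finally the method outputs a map $\widehat S:\mathcal V\to C(J;\mathbb R^{n_y})$, which is an arbitrary function of the data. We set
$$e_R(n)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\|S_f-\widehat S\|.$$
A randomized method is a deterministic method drawn at random, independently of $f$, with measurable error for each $f$. The corresponding infimum of $\sup_f\mathbb E\|S_f-\widehat S\|$ is denoted by $e_R^{\rm ran}(n)$.

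Training any architecture, with any optimizer, on independently drawn admissible inputs is a randomized method with $R=1$.

### 3.2 Extrapolation from trajectories

Fix the grid $Z=\frac{\theta}{s\sqrt q}\{0,\dots,s-1\}^q$, which lies in the ball of radius $\theta$. A small bundle of runs indexed by $Z$ determines $f$ to order $s$ around a trajectory.

**Lemma 3.2.** Let $f,g\in\mathcal F$, let $w$ be an input and let $0<\rho\le1$. If $S_f(w+\rho z)=S_g(w+\rho z)$ for all $z\in Z$, then
$$|(f-g)(t,x)|\le C\big(\rho+|x-x_f(t;w)|\big)^s\qquad\text{for all }t\in J,\ x\in\mathbb R^q.$$

**Definition 3.3 (Stencil and fill distance).** For a finite non-empty set $V\subset\mathcal V$ and $0<\rho\le1$, put
$$\operatorname{St}_\rho(V)=\{(1-\rho)v+\rho z:v\in V,\ z\in Z\},$$
$$\Delta_f(V)=\sup_{v\in\mathcal V}\Big(\int_0^1\min_{v'\in V}|x_f(t;v)-x_f(t;v')|^s\,dt\Big)^{1/s}.$$

By (2.2), $\operatorname{St}_\rho(V)\subset\mathcal V$. The triangle inequality gives
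$$\Delta_f(V)\le\Delta_g(V)+2\|S_f-S_g\|.\tag{3.1}$$

**Corollary 3.4.** If $f,g\in\mathcal F$ and $S_f=S_g$ on $\operatorname{St}_\rho(V)$, then $\|S_f-S_g\|\le C_1(\rho+\Delta_f(V))^s$.

### 3.3 Choice of the inputs

We need sets with small fill distance in two situations. In the first round no model of $f$ is available.

**Lemma 3.5 (Inputs without a model).** For every integer $m\ge1$ there is $W_m\subset\mathcal V$ with $\#W_m\le e^{Cm}$ such that
$$\min_{v'\in W_m}|x_f(t;v)-x_f(t;v')|\le C_2m^{-\kappa}\qquad\text{for all }f\in\mathcal F,\ v\in\mathcal V,\ t\in J.$$

In later rounds the inputs may depend on a model $g$, and algebraically many suffice.

**Lemma 3.6 (Inputs for a given model).** For every $g\in\mathcal F$ and $0<\rho\le1$ there is $V(g,\rho)\subset\mathcal V$ with
$$\#V(g,\rho)\le C\rho^{-q},\qquad \Delta_g(V(g,\rho))\le C_2\rho.$$

### 3.4 Iterative data generation

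Put $\Lambda=\max\{1,C_1(C_2+3)^s\}$. The constants $c_*$ and $C_*$ below are fixed in Appendix C.1.

**Algorithm 3.7 (Learning the solution operator).**

**Input:** a sufficiently large number of runs $n$, a number of rounds $R$.

**Output:** an approximation $\widehat S$ of $S_f$.

(1) Set $m=\lfloor c_*\log n\rfloor$, $\rho_*=C_*n^{-1/q}$, $\rho_1=m^{-\kappa}$, $V_1=W_m$ and $r=1$.

(2) Perform the runs in $\operatorname{St}_{\rho_r}(V_r)$.

(3) Choose any $g_r\in\mathcal F$ that reproduces these runs.

(4) If $r=R$ or $\rho_r=\rho_*$, return $\widehat S=S_{g_r}$.

(5) Set $\rho_{r+1}=\max\{\Lambda\rho_r^s,\rho_*\}$ and $V_{r+1}=V(g_r,\rho_{r+1})$. Increase $r$ by one and go to (2).

Step (3) is possible because $f$ itself is a candidate. We count runs and rounds only, and make no claim about the arithmetic cost of steps (3) and (5).

## 4 Quantitative data complexity theorem

**Theorem 4.1.** Let Assumption 2.1 hold and let $\kappa=l+s-1$. There are constants $c,C>0$, independent of $n$ and $R$, with the following property. Let $n\ge2$ and $R\ge1$, and suppose that at least one of these conditions holds:

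- (a) $s>l$;
- (b) $n_y\ge2$ and $Y^0$ is a product of intervals;
- (c) $R=1$.

Then
$$\max\Big\{\Big(\frac c{\log n}\Big)^{\kappa s^R},\ c\,n^{-\frac s{d-1}}\Big\}\ \le\ e_R(n)\ \le\ \max\Big\{\Big(\frac C{\log n}\Big)^{\kappa s^R},\ C\,n^{-\frac s{d-1}}\Big\},$$
and
$$e_R^{\rm ran}(n)\ge\Big(\frac c{\log n}\Big)^{\kappa s^R}.$$
If none of (a)–(c) holds, the same statements are true with $2l$ in place of $\kappa$ in the two lower bounds.

For fixed $R$ and under (a), (b) or (c), the number of runs needed for accuracy $\varepsilon$ is therefore
$$\exp\Big(\Theta\big(\varepsilon^{-1/((l+s-1)s^R)}\big)\Big),$$
with or without randomization. The number of rounds that removes this curse is the same in all cases.

**Corollary 4.2.** Let Assumption 2.1 hold, let $n$ be sufficiently large and put
$$R(n)=\log_s\frac{\log n}{\log\log n}.$$

1. If $R\ge R(n)$, then $c\,n^{-s/(d-1)}\le e_R(n)\le C\,n^{-s/(d-1)}$.
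2. If $e_R^{\rm ran}(n)\le n^{-\beta}$ for some $\beta>0$, then $R\ge R(n)-\log_s(C/\beta)$.

Hence $\lceil R(n)\rceil$ rounds are as good, up to a constant factor, as a fully sequential deterministic choice of the inputs.

The fields behind the logarithmic lower bound consist of $R$ locks placed one after another in time. Each lock is opened by a secret sign pattern of length proportional to $\log n$ in the control. A run that fails at one lock may reveal the pattern of that lock, but its state then misses the region where the next lock acts. If this region has thickness $h$, smoothness allows a field of size $h^s$ in it, which produces the exponent $s^R$. At the end, two fields that the method cannot distinguish differ in the maximal terminal value of one state component. So the logarithmic lower bound applies even to the estimation of this single optimal value.

## 5 Application to Fourier neural operator surrogates

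Suppose that $E$ is small enough for the smallness condition of [1], and shift $J$ into $(0,2\pi)$. Then [1, Theorem 4.1] states the following. For every $g\in\mathcal F$ and all small $\varepsilon$ there is a pseudo-spectral FNO with GELU activation and size at most $C\varepsilon^{-1-d/(2(s-1))}\log^2(1/\varepsilon)$ which, applied to their Fourier encoding of the input, approximates $S_g$ within $\varepsilon$ on $\mathcal V$. We apply this to the field returned by Algorithm 3.7.

**Corollary 5.1.** Under this smallness condition, an FNO of the above size and uniform error at most $2\varepsilon$ can be determined from $O(\varepsilon^{-(d-1)/s})$ runs in
$$\log_s\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}+O(1)$$
rounds. No deterministic method needs fewer runs, up to a constant factor. No method with algebraically many runs needs fewer rounds, up to an additive constant.

Our lower bounds concern the uniform error, which is the error controlled in [1]. They do not apply to the mean-square error under the training distribution. They also use that the runs are admissible. A simulation may accept slightly inadmissible inputs, and this can replace adaptivity. For $0<\gamma\le1$, define $e_1^\gamma(n)$ like $e_1(n)$, but allow runs at all inputs in
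$$\mathcal V^\gamma=\{v+\xi:v\in\mathcal V,\ |\xi|\le\gamma\}.$$
The error is still measured on $\mathcal V$.

**Theorem 5.2 (Training with a margin).** Under Assumption 2.1, for $n\ge2$ and $0<\gamma\le1$,
$$e_1^\gamma(n)\le\exp(C\gamma^{-1/\kappa})\,n^{-s/(d-1)}.$$
If $\gamma\le c(\log n)^{-\kappa}$, then $e_1^\gamma(n)\ge c(\log n)^{-\kappa s}$.

The critical margin is thus of order $(\log n)^{-(l+s-1)}$. A small multiple of it does not improve the rate, and a large multiple gives an algebraic rate in one round.

**Remark 5.3.** Algorithm 3.7 does not need exact data. It is enough that $g_r$ reproduces the runs within $\rho_r^{2s}$ in $C(J)$. Indeed, the difference of two solutions for an admissible input has a $C$-Lipschitz derivative. If the difference is at most $\rho^{2s}$, a difference quotient with step $\rho^s/2$ shows that its derivative is at most $C\rho^s$. Hence $|f-g|\le C\rho^s$ along the runs, which is all that the proof of Lemma 3.2 uses.

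## 6 Summary and future work

The solution operator of a CODE has small FNO approximations, but finding one from trajectories in a bounded number of rounds requires exponentially many runs. We determined the exponent for each number of rounds, the doubly logarithmic number of rounds at which the rate becomes algebraic, and the optimal deterministic rate beyond that point.

Three questions remain open. When none of (a)–(c) holds, we only know that the factor in front of $s^R$ lies between $l+s-1$ and $2l$. We have not determined the best algebraic rate of randomized methods. Finally, the logarithmic lower bound also holds for a single initial value, whereas our upper bound needs $Y^0$ to have interior points.

## A Proof of the stability and extrapolation estimates

**Proof of Lemma 2.2.** Part 1 follows from $|f|\le E$ and the embedding $H^l(J)\hookrightarrow C^1(J)$. Parts 2 and 3 are Gronwall's inequality. For part 3 one writes
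$$f(t,x_f)-g(t,x_g)=(f-g)(t,x_f)+g(t,x_f)-g(t,x_g).$$

For the derivative bounds in parts 4 and 5, let $f$ first be smooth. A derivative of $y$ of order $k\le s$ with respect to $\xi$ or $\lambda$ solves a linear equation with coefficient $D_yf$. Its inhomogeneity is bounded in terms of the derivatives of $f$ up to order $k$ and the parameter derivatives of $y$ of lower positive order. In part 5 the bound on $\|v\|_\infty$ enters as well. Induction and Gronwall's inequality give the claim. Mollification preserves $\mathcal F$, so by part 3 the bounds pass to every $f\in\mathcal F$.

To invert $G$, read off $\xi_u$ from the control component and solve (2.1) backwards from time $t$ with control $u+\xi_u$. This inverse is Lipschitz, again by Gronwall's inequality. ∎

**Proof of Lemma 3.2.** Fix $t$ and put $G(\xi)=x_f(t;w+\xi)$ and $H(\xi)=(f-g)(t,G(\xi))$. By Lemma 2.2(4), $\|H\|_{W^{s,\infty}}\le C$. Equal trajectories have equal derivatives, so $H(\rho z)=0$ for $z\in Z$.

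Let $P$ be the Taylor polynomial of $H$ at $0$ of degree $s-1$. Then $|H(\xi)-P(\xi)|\le C|\xi|^s$, and hence $|P(\rho z)|\le C\rho^s$ on $Z$. A polynomial of degree at most $s-1$ that vanishes on $Z$ is zero. By equivalence of norms, the coefficients of $P(\rho\,\cdot)$ are at most $C\rho^s$. Therefore
$$|H(\xi)|\le C\rho^s(1+|\xi|/\rho)^{s-1}+C|\xi|^s\le C(\rho+|\xi|)^s.$$
Now take $\xi=G^{-1}(x)$ and use $|\xi|\le C|x-G(0)|$. ∎

**Proof of Corollary 3.4.** Apply Lemma 3.2 with $w=(1-\rho)v'$ for each $v'\in V$. Since $|x_f(t;w)-x_f(t;v')|\le C\rho$, we obtain for every $v\in\mathcal V$
$$|(f-g)(t,x_f(t;v))|\le C\Big(\rho+\min_{v'\in V}|x_f(t;v)-x_f(t;v')|\Big)^s.$$
Integrate in $t$ and use Lemma 2.2(3). ∎

## B Covering the reachable set

### B.1 Proof of Lemma 3.5

*Step 1: cells of inputs.* By [19], the unit ball of $H^l(J)$ can be covered by $\exp(C\delta^{-1/l})$ balls of radius $\delta\le1$ in $C(J)$. Hence $\mathcal V$ can be partitioned into at most $e^{Cm}$ cells of $\|\cdot\|_\infty$-diameter at most $m^{-l}$. Fix a cell $\mathcal Z$ and $v_0\in\mathcal Z$.

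*Step 2: types of fields.* For $f\in\mathcal F$ and $j=0,\dots,m$, round the coordinates of $(j/m,x_f(j/m;v_0))$ down to get a point $z_j\in m^{-1}\mathbb Z^d$. The *type* of $f$ is the list of the points $z_j$ and of the integer vectors
$$\big\lfloor m^{s-|\alpha|}D^\alpha f(z_j)\big\rfloor,\qquad|\alpha|\le s-1.$$

For $j=0$ these data take at most $Cm^C$ values. Suppose that the data at $j$ are given. By Lemma 2.2(1), $|z_{j+1}-z_j|\le C/m$, which leaves at most $C$ choices of $z_{j+1}$. For each choice, Taylor's formula at $z_j$ determines $D^\alpha f(z_{j+1})$ up to $Cm^{|\alpha|-s}$. So the data at $j+1$ take at most $C$ values, and there are at most $e^{Cm}$ types. Choose one representative in $\mathcal F$ of each type.

Let $g$ be the representative of the type of $f$. Then $|D^\alpha(f-g)(z_j)|\le Cm^{|\alpha|-s}$ for $|\alpha|\le s-1$. For fixed $t$, all points $(t,x_f(t;v))$ with $v\in\mathcal Z$ lie in a ball of radius $C/m$ around $z_{\lfloor mt\rfloor}$. On this ball Taylor's formula gives
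$$|f-g|\le Cm^{-s},\qquad|D(f-g)|\le Cm^{1-s}.\tag{B.1}$$
By Lemma 2.2(3),
$$|x_f(t;v)-x_g(t;v)|\le Cm^{-s}\qquad\text{for }v\in\mathcal Z.\tag{B.2}$$

*Step 3: differences of trajectories.* Let $v,v'\in\mathcal Z$ and put $w_f=x_f(\cdot\,;v)-x_f(\cdot\,;v')$. The state component of $w_f$ has derivative $M_fw_f$, where
$$M_f(t)=\int_0^1D_xf\big(t,\lambda x_f(t;v)+(1-\lambda)x_f(t;v')\big)\,d\lambda.$$
Define $w_g$ and $M_g$ in the same way. Since $Dg$ is Lipschitz, (B.1) and (B.2) give $|M_f-M_g|\le Cm^{1-s}$. Moreover $|w_f|\le Cm^{-l}$. The difference $w_f-w_g$ vanishes at time $0$ and has control component zero. Hence
$$|w_f-w_g|(t)\le Cm^{1-s-l}+C\int_0^t|w_f-w_g|\,dt',$$
and Gronwall's inequality yields $|w_f-w_g|\le Cm^{-\kappa}$.

*Step 4: the set $W_m$.* Divide $\mathbb R^d$ into cubes of side $m^{-\kappa}$. For each cell $\mathcal Z$, each of its representatives $g$, and each cube met by a curve $t\mapsto(t,x_g(t;v'))$ with $v'\in\mathcal Z$, put one such $v'$ into $W_m$. The curves lie in a fixed bounded set, so $\#W_m\le e^{Cm}$.

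Given $f$, $v$ and $t$, take the cell of $v$, the representative $g$ of the type of $f$, and the input $v'$ chosen for the cube containing $(t,x_g(t;v))$. Lemma 2.2(1) gives $|w_g(t)|\le Cm^{-\kappa}$. Step 3 then gives $|w_f(t)|\le Cm^{-\kappa}$. ∎

### B.2 Proof of Lemma 3.6

Write $x(t;v)=x_g(t;v)$ and let $X=\{(t,x(t;v)):t\in J,\ v\in\mathcal V\}$, a bounded subset of $\mathbb R^{q+1}$. Call $p\in X$ *$h$-deep* if $p=(t,x(t;v))$ for some $v$ such that $v+\xi\in\mathcal V$ whenever $|\xi|\le h$. Let $B_h$ be the set of points of $X$ that are not $h$-deep.

*Step 1: for $0<h\le1$, the set $B_h$ is covered by $Ch^{-q}$ balls of radius $h$.*

For each $p\in X$ fix a representation $p=(t,x(t;v))$ with $v\in\mathcal V$, and put
$$a(p)=\partial_\lambda x(t;(1-\lambda)v)\big|_{\lambda=0}.$$
These vectors are bounded by $C$. We claim that there are constants $\beta,\lambda_0\in(0,1]$ such that, for $p,p'\in X$ and $0<\lambda\le\lambda_0$,
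$$|p'-p-\lambda(0,a(p))|\le3\beta\lambda\quad\Longrightarrow\quad p'\text{ is }(\theta\lambda/2)\text{-deep}.\tag{B.3}$$
Indeed, write $p'=(t',x')$. Parts 1 and 5 of Lemma 2.2 give $|x'-x(t';(1-\lambda)v)|\le C(\beta+\lambda)\lambda$. By part 4, $x'=x(t';(1-\lambda)v+\xi)$ with $|\xi|\le\theta\lambda/2$, provided $\beta$ and $\lambda_0$ are small. Now (2.2) proves (B.3).

Using a $\beta$-net for the vectors $a(p)$, split $X$ into at most $C$ pieces $X'$ with two properties. The diameter of $X'$ is at most $\beta\lambda_0$, and there is a vector $a'$ with $|a(p)-a'|\le\beta$ on $X'$. Put $b=(\beta,a')\in\mathbb R^{q+1}$. Then $\beta\le|b|\le C$ and $|b-(0,a(p))|\le2\beta$ on $X'$.

Let $\lambda_1=2h/\theta$ and divide the $q$-dimensional space $b^\perp$ into cubes of diameter $\beta\lambda_1$. The orthogonal projection of $X'$ meets at most $Ch^{-q}$ of them. Suppose that $p,p'\in X'\cap B_h$ project into the same cube. After exchanging the two points if necessary,
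$$p'-p=\lambda b+z,\qquad z\perp b,\quad|z|\le\beta\lambda_1,\quad0\le\lambda\le\lambda_0.$$
If $\lambda\ge\lambda_1$, then (B.3) shows that $p'$ is $h$-deep, a contradiction. Thus $\lambda<\lambda_1$ and $|p-p'|\le Ch$. So $B_h$ is a union of $Ch^{-q}$ sets of diameter at most $Ch$, which proves Step 1.

*Step 2: for $0<\delta\le h\le1$ there is $V\subset\mathcal V$ with $\#V\le C\delta^{-q}\log(2/h)$ such that every $h$-deep point $(t,x')$ satisfies $|x'-x(t;v')|\le C\delta$ for some $v'\in V$.*

Let $k$ run through the numbers $h,2h,4h,\dots$ that are at most $1$. For $k\le1/2$ let $L_k$ be the set of $k$-deep points in $B_{2k}$. For the last value of $k$ let $L_k$ be the set of all $k$-deep points. These sets cover the $h$-deep points.

Fix a small constant $\beta'>0$. By Step 1, or by boundedness for the last $k$, the set $L_k$ contains a $\beta'k$-net of at most $Ck^{-q}$ points. Write them as $(t_i,x(t_i;v_i))$, with $v_i$ as in the definition of $k$-deep. If $(t,x')$ is within $\beta'k$ of such a point, then parts 1 and 4 of Lemma 2.2 give $x'=x(t;v_i+\xi)$ with $|\xi|\le k$.

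Put into $V$ the admissible inputs $v_i+\xi'$, where $\xi'$ runs through a $\delta$-net of the ball $|\xi|\le k$. This costs $Ck^{-q}(k/\delta)^q=C\delta^{-q}$ inputs for each $k$. Lemma 2.2(2) completes Step 2.

*Step 3: for $\delta,\tau\in(0,1]$ there is $V\subset\mathcal V$ with $\#V\le C\delta^{-q}\log(2/\tau)$ such that, for every $v\in\mathcal V$,*
$$\operatorname{meas}\big\{t\in J:|x(t;v)-x(t;v')|>C_3\delta\text{ for all }v'\in V\big\}\le\tau.\tag{B.4}$$

If $\tau\le\delta$, apply Step 2 with $h=\delta$. For each ball covering $B_\delta$ in Step 1 that meets $X$, add one admissible input whose curve meets it. For a suitable constant $C_3\ge1$, the set in (B.4) is then empty.

If $\tau>\delta$, apply Step 2 with $h=\tau$, and let $\Omega$ be the union of the $C\tau^{-q}$ balls of radius $\tau$ covering $B_\tau$. We enlarge $V$ greedily. As long as there is $v\in\mathcal V$ for which
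$$T_v=\{t\in J:(t,x(t;v))\in\Omega,\ |x(t;v)-x(t;v')|>\delta\text{ for all }v'\in V\}$$
has measure greater than $\tau$, add $v$ to $V$. With $T_v$ taken at the moment of insertion, the sets
$$\{(t,x'):t\in T_v,\ |x'-x(t;v)|<\delta/2\}$$
are pairwise disjoint, and each has volume at least $c\tau\delta^q$. They lie in the $\tau$-neighbourhood of $\Omega$, whose volume is at most $C\tau^{-q}\tau^{q+1}=C\tau$. So the process stops after at most $C\delta^{-q}$ insertions. Points of $X$ outside $\Omega$ are $\tau$-deep, and (B.4) follows.

*Step 4: summation.* Apply Step 3 with $\delta_j=2^j\rho$ and $\tau_j=2^{-(s+1)j}$ for all $j\ge0$ with $\delta_j\le1$. Let $V(g,\rho)$ be the union of the resulting sets and one arbitrary admissible input. Then
$$\#V(g,\rho)\le C\rho^{-q}\sum_{j\ge0}(1+j)2^{-jq}\le C\rho^{-q}.$$
Fix $v\in\mathcal V$ and let $D(t)=\min_{v'\in V(g,\rho)}|x(t;v)-x(t;v')|$. This function is bounded by $C$, and the last $\delta_j$ exceeds $1/2$. By (B.4),
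$$\int_0^1D^s\,dt\le(C_3\rho)^s+C\sum_j\delta_j^s\tau_j\le C\rho^s.\qquad∎$$

## C Proof of Theorem 4.1

### C.1 The upper bound

The output $\widehat S=S_0$ has error at most $E$ and needs no runs. After enlarging $C$, we may therefore assume that $n$ is large. In particular $\rho_*<\rho_1$ and $\Lambda\rho_1^{s-1}\le1/2$.

We claim that Algorithm 3.7 satisfies
$$\Delta_f(V_r)\le(C_2+2)\rho_r,\qquad\|S_f-S_{g_r}\|\le\Lambda\rho_r^s.$$
The first inequality implies the second by Corollary 3.4. For $r=1$ it follows from Lemma 3.5. If both hold for $r$, then (3.1) and Lemma 3.6 give
$$\Delta_f(V_{r+1})\le C_2\rho_{r+1}+2\Lambda\rho_r^s\le(C_2+2)\rho_{r+1}.$$

The radii satisfy $\rho_*\le\rho_{r+1}\le\max\{\rho_r/2,\rho_*\}$, and the value $\rho_*$ is used at most once. So the number of runs is at most
$$s^q\Big(e^{Cm}+C\sum_{r\ge2}\rho_r^{-q}\Big)\le s^q\big(n^{Cc_*}+3CC_*^{-q}n\big).$$
For $c_*$ small and $C_*$ large, this is at most $n$ for all large $n$.

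If the algorithm stops with $\rho_r=\rho_*$, its error is at most $\Lambda\rho_*^s\le Cn^{-s/q}$. Otherwise put $\Lambda'=\Lambda^{1/(s-1)}$. Then $\Lambda'\rho_{r+1}=(\Lambda'\rho_r)^s$ for $r<R$, and the error is at most
$$\Lambda\rho_R^s\le(\Lambda'\rho_1)^{s^R}\le(C/\log n)^{\kappa s^R}.$$

### C.2 The algebraic lower bound

Apply a deterministic method with any number of rounds to $f=0$. It selects at most $n$ inputs. Let $M=\lceil Kn^{1/q}\rceil$ with a large constant $K$, and divide $J\times\mathbb R^q$ into cubes of side $\delta=1/M$. Each selected curve $t\mapsto(t,y^0,u(t))$ is $C$-Lipschitz and so meets at most $CM$ cubes. There are at least $cM^q$ columns $J\times Q$ whose base cube $Q$ lies in the ball $|\xi|\le\theta$. For large $K$, one of these columns contains at least $M/2$ cubes that no selected curve meets. Let $p_j$ be their centres.

Take $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac14,\frac14]^d$, and put
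$$f(p)=c'\delta^s\sum_j\varphi\big((p-p_j)/\delta\big)\,\mathbf e_1.$$
For a small constant $c'\le1/4$ we have $f\in\mathcal F$. This field vanishes on the selected curves. By induction over the rounds, the method therefore receives the same data for $f$ as for $0$.

Let $\xi\in\mathcal V$ be the centre of $Q$. The solution $S_f(\xi)$ stays within $\delta/4$ of its initial value, so its first component grows by at least $c'\delta^s\cdot\frac M2\cdot\frac\delta2$. Thus $\|S_f-S_0\|\ge c'\delta^s/4$, and $e_R(n)\ge c\,n^{-s/q}$.

### C.3 The logarithmic lower bound

We use finite families $f_{\sigma,\omega}\in\mathcal F$, indexed by a bit $\omega\in\{0,1\}$ and keys $\sigma=(\sigma^1,\dots,\sigma^R)$ with $\sigma^r\in\{-1,1\}^m$. Given $\sigma^1,\dots,\sigma^r$, we say that an input $v$ is *stopped at stage $r$* if $S_{f_{\sigma,\omega}}(v)$ does not depend on $\sigma^{r+1},\dots,\sigma^R,\omega$.

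**Lemma C.1.** Suppose that the family has the following two properties.

- (i) For all $r\le R$, all $v\in\mathcal V$ and all $\sigma^1,\dots,\sigma^{r-1}$, the input $v$ is stopped at stage $r$ with probability at least $1-1/(2n)$ over a uniformly distributed $\sigma^r$.
- (ii) $\|S_{f_{\sigma,0}}-S_{f_{\sigma,1}}\|\ge h$ for all $\sigma$.

Then $e_R^{\rm ran}(n)\ge h/4$.

*Proof.* Draw $(\sigma,\omega)$ uniformly and fix a deterministic method. Consider an auxiliary execution in which the runs of round $r$ are answered using the true keys $\sigma^1,\dots,\sigma^r$, with the later keys replaced by $(1,\dots,1)$ and $\omega$ by $0$. In this execution the inputs of round $r$ depend only on $\sigma^1,\dots,\sigma^{r-1}$.

Let $N_r$ be their number. By (i), the probability that some input of some round $r$ is not stopped at stage $r$ is at most $\sum_r\mathbb EN_r/(2n)\le1/2$. The complementary event depends only on $\sigma$. On it, induction over the rounds shows that the true execution equals the auxiliary one for both values of $\omega$. The output is then independent of $\omega$, so by (ii) the error averaged over $\omega$ is at least $h/2$.

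Hence every deterministic method has mean error at least $h/4$. Averaging over the random choice of the method proves the lemma. ∎

We use Hoeffding's inequality [20] for independent uniform signs:
$$\mathbb P\Big(\sum_j\sigma_j\alpha_j\ge\lambda\Big)\le\exp\Big(-\frac{\lambda^2}{2\sum_j\alpha_j^2}\Big),\qquad\lambda>0.$$
In particular, a uniform key agrees with a prescribed sign pattern in at least $m/4$ places with probability at least $1-e^{-m/8}$. We take $m=\lceil K\log n\rceil$ with $K$ a sufficiently large constant. Then each failure probability $e^{-cm}$ below is at most $1/(2n)$.

**Building blocks.** Translate $Y^0$ so that $0\in Y^0\subset\{y_1\le0\}$. In case (b) we arrange $Y^0\subset\{y_2\le0\}$ as well. Our fields depend on the control only through its first component, which we call $u$. Let $L\ge1$ bound $|\dot u|$ for admissible controls. Fix the following smooth functions.

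- $\psi\in C_c^\infty(0,1)$ is a non-zero multiple of the $l$-th derivative of a bump function, with $|\psi|\le1$. It is orthogonal to polynomials of degree less than $l$. Put $\nu=\int\psi^2\le1$.
- $w\in C_c^\infty(0,1)$ takes values in $[0,1]$ and equals $1$ on $[\frac14,\frac34]$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.
- $\eta$ is non-decreasing, equals $0$ on $(-\infty,-1]$ and equals $1$ on $[-\frac12,\infty)$.
- $\zeta$ is odd and non-decreasing, with $\zeta(z)=z$ for $|z|\le2L$ and $\zeta(z)=3L$ for $z\ge4L$.

Let $t_r=1-2^{-r}$, $I_r=[t_{r-1},t_r]$ and $w_r(t)=w(2^r(t-t_{r-1}))$. Divide the middle half of $I_r$, where $w_r=1$, into $m$ intervals $I_{r,j}$ of length $\delta_r=2^{-r-1}/m$. Let $\psi_{r,j}$ be $\psi$ composed with the increasing affine map from $I_{r,j}$ onto $[0,1]$, and put
$$b_r=\sum_{j=1}^m\sigma_j^r\psi_{r,j},\qquad\delta=\delta_1=\frac1{4m},\qquad a=c_0\delta^l.$$
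Here and below $c_0,c_1\in(0,\frac12]$ are small constants.

Each construction specifies a number $h_1\le\delta^{l+1}$. For $r\ge2$ we put
$$h_r=c_1\nu\,2^{-r-4}h_{r-1}^s.$$
Since $\delta_{r-1}^2\le\delta_r$, induction gives
$$h_r\le\delta_r^{l+1}\le\delta_{r+1},\qquad h_{r+1}\le h_r/2.\tag{C.1}$$
Moreover
$$s^{-R}\log h_{R+1}=\log h_1+\sum_{r=2}^{R+1}s^{1-r}\log(c_1\nu2^{-r-4}),$$
and the series converges. Hence
$$h_{R+1}\ge(c\,h_1)^{s^R}.\tag{C.2}$$

The *key input* $v^*$ has initial value $0$ and first control component
$$u^*=ab_1+\sum_{r=2}^Rh_{r-1}b_r.$$
Its other control components vanish. From $\|b_r\|_{H^l}\le C\delta_r^{-l}$ and (C.1) we get $\|u^*\|_{H^l}\le Cc_0+C/m$. So $v^*$ is admissible if $c_0$ is small and $K$ is large.

All fields have the form
$$f_{\sigma,\omega}=F_1+\dots+F_R+\omega F_{R+1},$$
where $F_r$ contains the factor $w_r(t)$. These factors have disjoint supports. So $f_{\sigma,\omega}\in\mathcal F$ once we know that $\|F_r\|_{W^{s,\infty}}\le Cc_1$ for each $r$ and take $c_1$ small.

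**Construction I: arbitrary $Y^0$, exponent $\max\{\kappa,2l\}$.** Let $\mu=\min\{1,\delta^{s-1-l}\}$ and $h_1=c_1\nu\mu a^2/16$, so that $h_1\ge c\,m^{-\max\{\kappa,2l\}}$. Define
$$
\begin{aligned}
F_1&=-c_1\mu\,w_1(t)\big(\zeta(u)-a\,b_1(t)\chi(u/\delta)\big)^2\,\mathbf e_1,\\
F_r&=-c_1h_{r-1}^s\,w_r(t)\,\eta(y_1/h_{r-1})\,\zeta\big(u/h_{r-1}-b_r(t)\big)^2\,\mathbf e_1,\qquad2\le r\le R,\\
F_{R+1}&=-c_1h_R^s\,w_{R+1}(t)\,\eta(y_1/h_R)\,\mathbf e_1.
\end{aligned}
$$

*Smoothness.* Expand the square in $F_1$. The term $\zeta(u)^2$ has bounded derivatives. The mixed term equals $-2a\delta\,b_1(t)\,(u/\delta)\chi(u/\delta)$, so its $W^{s,\infty}$-norm is at most $C\delta^{l+1-s}$. The last term has norm at most $Ca^2\delta^{-s}\le C\delta^{l+1-s}$. Since $\mu\delta^{l+1-s}\le1$, we obtain $\|F_1\|_{W^{s,\infty}}\le Cc_1$. For $r\ge2$, each differentiation of $F_r$ costs a factor of at most $C/h_{r-1}$ by (C.1), which gives the same bound.

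*Property (i).* Along every admissible trajectory, $y_1$ is non-positive and non-increasing. All $F_k$ with $k>r$ vanish on $\{y_1\le-h_r\}$. So $v$ is stopped at stage $r$ if $y_1(t_r)\le-h_r$. We show that this happens with probability at least $1-e^{-m/8}$.

Let $r=1$ and fix the control. The two possible signs on $I_{1,j}$ satisfy
$$\sum_\pm\big(\zeta(u)\pm a\psi_{1,j}\chi(u/\delta)\big)^2=2\zeta(u)^2+2a^2\psi_{1,j}^2\chi(u/\delta)^2\ge2a^2\psi_{1,j}^2,$$
because either $\chi(u/\delta)=1$ or $|\zeta(u)|\ge\delta/2\ge a$. Hence, for one of the two signs, $y_1$ decreases by at least $c_1\mu a^2\nu\delta$ on $I_{1,j}$. If the key takes that sign for at least $m/4$ indices, the total decrease is at least $h_1$.

Let $r\ge2$. For $|b|\le1$ and all $z$ we have $\sum_\pm\min\{1,\zeta(z\pm b)^2\}\ge b^2$. So on each $I_{r,j}$ one of the two signs contributes at least $\nu\delta_r/2$ to the integral below. With probability at least $1-e^{-m/8}$ we therefore have
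$$\int w_r\min\big\{1,\zeta(u/h_{r-1}-b_r)^2\big\}\,dt\ge\frac m4\cdot\frac{\nu\delta_r}2=\nu2^{-r-4}.\tag{C.3}$$
If $y_1(t_r)\le-h_{r-1}/2$, we are done by (C.1). Otherwise $\eta(y_1/h_{r-1})=1$ throughout $I_r$, and by (C.3) the state decreases by at least $h_r$ on $I_r$.

*Property (ii).* Along the key input, $F_1,\dots,F_R$ vanish. So $y_1(1)=0$ if $\omega=0$. If $\omega=1$, the preceding dichotomy and $\int w_{R+1}\ge2^{-R-2}$ give $y_1(1)\le-h_{R+1}$ for every admissible input.

Lemma C.1 and (C.2) now yield
$$e_R^{\rm ran}(n)\ge(c/\log n)^{\max\{\kappa,2l\}s^R}.$$
The maximum equals $\kappa$ if $s>l$ and $2l$ otherwise. This proves case (a) and the last sentence of the theorem.

**Construction II: exponent $\kappa$ in cases (b) and (c).** The first lock now exploits the bound on the $H^l$-norm of the control. Put $h_1=c_0c_1\nu\delta^\kappa/8$ and
$$F_1=c_1\delta^s\,w_1(t)\Big(b_1(t)\zeta(u/\delta)-3L\big(1-\chi(u/\delta)\big)\Big)\mathbf e_1.$$
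Each differentiation costs at most $C/\delta$, so $\|F_1\|_{W^{s,\infty}}\le Cc_1$. For the key input,
$$y_1(t_1)=c_1\delta^{s-1}a\int b_1^2\,dt=2h_1.\tag{C.4}$$

Now fix any admissible control. Outside the intervals $I_{1,j}$ we have $\dot y_1\le0$ on $I_1$. If $|u|>2L\delta$ somewhere in $I_{1,j}$, then $|u|\ge\delta$ throughout $I_{1,j}$, and again $\dot y_1\le0$. In this case put $\alpha_j=0$. Otherwise $\zeta(u/\delta)=u/\delta$ on $I_{1,j}$, and $y_1$ increases there by at most $\sigma_j^1\alpha_j$, where
$$\alpha_j=c_1\delta^{s-1}\int\psi_{1,j}\,u\,dt.$$
Subtracting from $u$ its Taylor polynomial of degree $l-1$ at the left endpoint of $I_{1,j}$ does not change this integral. Hence
$$|\alpha_j|\le c_1\delta^{\kappa+1/2}\|u^{(l)}\|_{L^2(I_{1,j})},\qquad\sum_j\alpha_j^2\le c_1^2A^2\delta^{2\kappa+1}.$$
The numbers $\alpha_j$ do not depend on the key. By Hoeffding's inequality,
$$y_1(t_1)\le y_1^0+h_1/2\qquad\text{with probability at least }1-e^{-cm}.\tag{C.5}$$

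Let $\Gamma(y_1)=\eta(y_1/h_1-2)$. This function vanishes for $y_1\le h_1$ and equals $1$ for $y_1\ge3h_1/2$.

*Case (c).* Put $F_2=c_1h_1^sw_2(t)\Gamma(y_1)\mathbf e_1$, which has norm at most $Cc_1$. An input is stopped if $y_1(t_1)\le h_1$, so (C.5) gives (i). The bit $\omega$ raises $y_1(1)$ by $c_1h_1^s\int w_2\ge h_2$ for every input with $y_1(t_1)\ge2h_1$. By (C.4), this gives (ii) with $h=h_2$.

*Case (b) with $R\ge2$.* Put
$$F_2=-c_1h_1^s\,w_2(t)\Big(1-\Gamma(y_1)+\Gamma(y_1)\,\zeta\big(u/h_1-b_2(t)\big)^2\Big)\mathbf e_2,$$
which has norm at most $Cc_1$ by (C.1). Take $F_3,\dots,F_{R+1}$ from Construction I, with $y_2$ and $\mathbf e_2$ in place of $y_1$ and $\mathbf e_1$. Then $y_2$ is non-positive and non-increasing. We check (i) stage by stage.

- On the event in (C.5) we have $\Gamma(y_1)=0$ on $I_2$. So the trajectory on $I_2$ does not depend on $\sigma^2$, and $y_2(t_2)\le-c_1h_1^s/8\le-h_2$. All later fields vanish there, and the input is stopped at stage $1$.
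- For every $y_1$, the bracket in $F_2$ is at least $\min\{1,\zeta(u/h_1-b_2)^2\}$. So (C.3) gives $y_2(t_2)\le-h_2$, and the input is stopped at stage $2$, with probability at least $1-e^{-m/8}$.
- The stages $r\ge3$ are treated as in Construction I.

For the key input, (C.4) gives $\Gamma(y_1)=1$, so $F_2,\dots,F_R$ vanish along its trajectory. Property (ii) with $h=h_{R+1}$ follows as in Construction I.

In both cases $h_1\ge c\,m^{-\kappa}$. Lemma C.1 and (C.2) give $e_R^{\rm ran}(n)\ge(c/\log n)^{\kappa s^R}$. Since $e_R(n)\ge e_R^{\rm ran}(n)$, Theorem 4.1 is proved. ∎

### C.4 Proofs of the remaining statements

**Proof of Corollary 4.2.** For large $n$ and $R\ge R(n)$,
$$(C/\log n)^{\kappa s^R}\le\exp\big(-\tfrac\kappa2s^R\log\log n\big)\le n^{-\kappa/2}\le n^{-s/q},$$
because $\kappa>s$ and $q\ge2$. This proves part 1. For large $n$ we also have $e_R^{\rm ran}(n)\ge\exp(-Cs^R\log\log n)$, which gives part 2. ∎

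**Proof of Corollary 5.1.** Run Algorithm 3.7 with $n=\lceil C\varepsilon^{-q/s}\rceil$ and $R=\lceil R(n)\rceil$. It returns $S_g$ with $g\in\mathcal F$ and $\|S_f-S_g\|\le\varepsilon$. Now apply [1, Theorem 4.1] to $g$. The optimality statements follow from Appendix C.2 and Corollary 4.2(2), which hold for every $E>0$. ∎

**Proof of Theorem 5.2.** Choose $m=\lceil C\gamma^{-1/\kappa}\rceil$ with $C$ large. By Lemmas 3.5 and 2.2(4), for all $f\in\mathcal F$, $v\in\mathcal V$ and $t\in J$ there are $v'\in W_m$ and $|\xi|\le\gamma/2$ with $x_f(t;v)=x_f(t;v'+\xi)$.

For $0<\rho\le\gamma/2$ let $\Xi$ be a $\rho$-net of the ball $|\xi|\le\gamma/2$ with at most $C\rho^{-q}$ points. Perform the runs
$$v'+\xi'+\rho z\in\mathcal V^\gamma,\qquad v'\in W_m,\ \xi'\in\Xi,\ z\in Z.$$
Their number is at most $N\rho^{-q}$ with $N=\exp(C\gamma^{-1/\kappa})$. Let $g\in\mathcal F$ reproduce them. Lemma 3.2 with $w=v'+\xi'$ gives $|(f-g)(t,x_f(t;v))|\le C\rho^s$, and so $\|S_f-S_g\|\le C\rho^s$.

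Take $\rho=(N/n)^{1/q}$ if this number is at most $\gamma/2$. Otherwise use the trivial error bound $E\le E(2/\gamma)^s(N/n)^{s/q}$. In both cases the upper bound follows after enlarging $C$.

For the lower bound use Construction II in case (c). Adding a constant to a control changes neither $\dot u$ nor $u^{(l)}$, so (C.5) holds for all inputs in $\mathcal V^\gamma$. If $\gamma\le h_1/2$, it gives $y_1(t_1)\le h_1$, and the input is stopped. The proof of Lemma C.1 then applies to runs in $\mathcal V^\gamma$ and yields $e_1^\gamma(n)\ge h_2/4$. Since $h_1\ge c(\log n)^{-\kappa}$ and $h_2\ge c\,h_1^s$, the theorem follows. ∎
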